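# Ergodic means of the Mann iteration beyond Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$, with $T$ nonexpansive and $\alpha_n\in(0,1]$ arbitrary. If the normed space has uniform normal structure for finite sets, we show that a single weighted mean controls all the preceding iterates. Consequently, in every uniformly convex or uniformly smooth Banach space, the Cesàro means of a fixed point free nonexpansive self-mapping of a closed convex set tend to infinity. When arbitrary subsets are admitted as domains, our inequality characterizes the geometric assumption. We also construct a space isomorphic to $\ell_2$, with normal structure, and a fixed point free nonexpansive self-mapping of it whose Cesàro means converge in norm from every initial point.

*Keywords:* Mann iteration; Cesàro mean; nonexpansive mapping; uniform normal structure

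*Classification:* 47H10, 47H25, 46B20

## 1. Introduction

The iteration process that originates with W. R. Mann [19] is usually written as

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n. \tag{1}$$

Suppose that $T$ is a nonexpansive self-mapping of a convex subset of a normed space, that $\sup\alpha_n<1$, and that $\sum\alpha_n=\infty$. S. Ishikawa [13] proved that $\|x_n-Tx_n\|\to0$ if $\{x_n\}$ is bounded. A. Hester and C. H. Morales [12] showed that otherwise $\|x_n\|\to\infty$. This alternative fails for $\alpha_n\equiv1$: an isometry of $\ell_2$ due to M. Edelstein [10] has an unbounded orbit that returns arbitrarily close to its initial point.

In Hilbert space the alternative is restored by passing to means. For a nonexpansive self-mapping of a closed convex set, the ergodic theorem of J.-B. Baillon [3] has two halves (see A. Pazy [23], [24]). If there is a fixed point, the Cesàro means converge weakly to one. If there is none, they tend to infinity. Related results for semigroups and variable steps appear in [4], [17], [22].

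In 1979 R. E. Bruck [6] and S. Reich [27] extended the first half to uniformly convex spaces with Fréchet differentiable norm. The usual proof of the second half expands the square of the norm, and we know of no earlier extension even to $L_p$, $p\ne2$. The case $\inf\|x-Tx\|>0$ follows from a theorem of E. Kohlberg and A. Neyman [16], so the difficulty lies with mappings that have almost fixed points but no fixed point.

This paper has three aims. First, we prove an inequality (Theorem 1) that bounds the first $n$ iterates by their weighted mean. It allows arbitrary $\alpha_n\in(0,1]$ and assumes that the space has uniform normal structure for finite sets.

Second, we deduce the second half of Baillon's theorem in all Banach spaces with uniform normal structure, for every Mann iteration on a closed convex set with $\sum\alpha_n=\infty$ (Theorem 2).

Third, we show that the geometric assumption is necessary for the inequality when arbitrary subsets are admitted as domains (Theorem 3). For convex domains we do not claim necessity, but the assumption cannot be replaced by reflexivity and normal structure (see Section 5).

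In what follows $X\neq\{0\}$ is a real normed space, $\alpha_n\in(0,1]$, and $t_+=\max(t,0)$. For the iteration (1) we write

$$\sigma_n=\sum_{k<n}\alpha_k,\qquad \bar x_n=\frac1{\sigma_n}\sum_{k<n}\alpha_kx_k,\qquad s_n=\frac1{\sigma_n}\sum_{k<n}\alpha_kTx_k=\bar x_n+\frac{x_n-x_0}{\sigma_n}. \tag{2}$$

When $\alpha_n\equiv1$, we have $s_n=S_nx_0$, where $S_nx=\frac1n\sum_{k=1}^nT^kx$.

## 2. Preliminaries

For a nonempty bounded set $F\subset X$ let

$$r(F)=\inf_{z\in\operatorname{conv}F}\ \sup_{y\in F}\|y-z\|,$$

and put

$$\rho(X)=\sup\{r(F): F\text{ finite},\ \operatorname{diam}F=1\}\le1.$$

We say that $X$ has *uniform normal structure for finite sets* if $\rho(X)<1$. Ordinary *uniform normal structure* means that the corresponding supremum over all sets of diameter one is less than $1$; see [7]. It holds in uniformly convex spaces and in uniformly smooth spaces [26], and a Banach space that has it is reflexive [18]. In reflexive spaces the two notions coincide, by weak compactness and the finite intersection property; see also [2].

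Our first lemma says that few points of a set can be almost a diameter away from its barycenter.

**Lemma 1.** *Let $\{y_l\}$ be a finite family of diameter at most $D$, and let $s=\sum\mu_ly_l$, where $\mu_l>0$ and $\sum\mu_l=1$. For $\varepsilon>0$ let $A=\{l:\|y_l-s\|\ge D-\varepsilon\}$. Then*

$$\mu(A)\,(1-\rho(X))\,D\le4\varepsilon.$$

Proof: Assume $A\ne\emptyset$. For $k\in A$ choose $f_k\in X^*$ with $\|f_k\|=1$ and $f_k(y_k-s)=\|y_k-s\|$. The affine functions

$$a_k(z)=D-f_k(y_k-z),\qquad c(z)=\sum_{k\in A}\mu_ka_k(z)$$

are nonnegative on $\operatorname{conv}\{y_l\}$, and $a_k(s)\le\varepsilon$. Hence

$$\sum_{l\in A}\mu_lc(y_l)\le c(s)\le\varepsilon\mu(A).$$

Thus $A'=\{l\in A:c(y_l)\le2\varepsilon\}$ satisfies $\mu(A')\ge\mu(A)/2$. Choose $z\in\operatorname{conv}\{y_l:l\in A'\}$ with $\|y_k-z\|\le\rho(X)D$ for all $k\in A'$. Then

$$2\varepsilon\ge c(z)\ge\mu(A')(1-\rho(X))D.\qquad\square$$

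The next two lemmas are needed only for Theorem 3. The first is a finite version of the classical extraction of diametral sequences.

**Lemma 2.** *Suppose $\rho(X)=1$, and let $\eta>0$. For every sufficiently large $N$ and every $\varepsilon\in(0,1)$ there exist $e_1,\dots,e_N\in X$ and $f_1,\dots,f_N\in X^*$, all of norm at most $1$, such that*

$$\|e_i-e_j\|\le1,\qquad |f_i(e_j)-\delta_{ij}|\le\varepsilon,\qquad \Big\|\sum_{i=1}^Ne_i\Big\|\le\eta N. \tag{3}$$

Proof: By a theorem of G. Pisier [25], either $X$ contains every $\ell_1^M$ almost isometrically, or $X$ has type $p$ for some $p>1$.

In the first case take a linear map $U\colon L_1(\{-1,1\}^N)\to X$ with $(1-\varepsilon)\|v\|\le\|Uv\|\le\|v\|$, where the cube carries the uniform probability. The coordinate functions $r_i$ satisfy $\|r_i\|=\|r_i-r_j\|=1$ for $i\ne j$, and $\|\sum r_i\|\le\sqrt N$. Put $e_i=Ur_i$, and let $f_i$ be a Hahn–Banach extension of $Uv\mapsto(1-\varepsilon)\mathbb E(r_iv)$. Then (3) holds for $N\ge\eta^{-2}$.

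In the second case there is a constant $c$ such that $\mathbb E\|\sum_{i=1}^N\xi_i\|\le cN^{1/p}$ for independent, finitely valued, mean zero random vectors in the unit ball. Take $N$ with $cN^{1/p}\le\eta N/3$, and set $\delta=\varepsilon/(3N^2)$. Choose a finite set $F$ of diameter $1$ with $r(F)>1-\delta$.

To a probability $\mu$ on $F$ with barycenter $b$, assign the probability whose weights are proportional to $(\|y-b\|-1+\delta)_+$. These weights do not all vanish, since $r(F)>1-\delta$. The assignment is continuous, so Brouwer's theorem gives a fixed point $\mu$. Translate $F$ so that the barycenter of $\mu$ is $0$. Then $1-\delta<\|y\|\le1$ on the support of $\mu$.

For each $y$ in this support choose a norm one functional $f_y$ with $f_y(y)=\|y\|$. The function $a(y,z)=1-f_y(y-z)$ is nonnegative for $z\in F$, and its $\mu$-mean in $z$ is $1-\|y\|<\delta$.

Draw $e_1,\dots,e_N$ independently from $\mu$. By Markov's inequality, with probability at least $2/3$ we have $a(e_i,e_j)\le\varepsilon$ for all $i\ne j$. With probability at least $2/3$ we also have $\|\sum e_i\|\le\eta N$. Select an outcome with both properties and put $f_i=f_{e_i}$. Since $-\delta\le f_y(z)\le a(y,z)$, we obtain (3). □

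For uniform normal structure, permanence results of the following kind are known; see [28].

**Lemma 3.** *If $\rho(X)<1$, then $\rho(\ell_2(X))<1$.*

Proof: Suppose $\rho(\ell_2(X))=1$. Fix a large $N$, and take $e_i\in\ell_2(X)$ and $f_i\in\ell_2(X^*)$ from Lemma 2, with $\eta=1$ and $\varepsilon\le1/4$. For each coordinate $t$ and $i\ne j$ put $d_{ij}(t)=\|e_i(t)-e_j(t)\|$ and

$$q_{ij}(t)=\|f_i(t)\|^2+d_{ij}(t)^2-2\langle e_i(t)-e_j(t),f_i(t)\rangle\ge\big(\|f_i(t)\|-d_{ij}(t)\big)^2.$$

By (3), $\sum_tq_{ij}(t)\le4\varepsilon$ and $\sum_t\|f_1(t)\|^2\ge1/2$. Hence some $t$ with $f_1(t)\ne0$ satisfies

$$\sum_{i\ne j}q_{ij}(t)\le8N^2\varepsilon\|f_1(t)\|^2.$$

Divide the vectors and functionals in this coordinate by $\|f_1(t)\|$, and call the results $u_i$ and $g_i$. Then $\|g_1\|=1$. As $\varepsilon\to0$, the last two displays show successively that

$$\|u_1-u_j\|,\qquad\|g_j\|,\qquad\|u_i-u_j\|,\qquad g_i(u_i-u_j)$$

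tend to $1$ (for distinct indices).

Any convex combination $z=\sum\lambda_ju_j$ has a coefficient $\lambda_i\le1/N$, and then $g_i(u_i-z)\ge1-1/N-o(1)$. Thus $\rho(X)\ge1-1/N$ for all large $N$, so $\rho(X)=1$. □

## 3. Baillon

This section contains the inequality that replaces the Hilbert space computation. For an orbit we have $\|T^kx-T^lx\|\le\|T^{|k-l|}x-x\|$, and for fixed $k$ each value of $|k-l|$ occurs at most twice. Lemma 4 extends this observation to arbitrary steps.

**Lemma 4.** *Let $K\subset X$, let $T\colon K\to X$ be nonexpansive, and suppose that the iteration (1) is defined in $K$. Put $y_l=Tx_l$. Then, for $k<n$ and $\tau\ge0$,*

$$\sum_{l<n}\alpha_l(\|y_k-y_l\|-\tau)_+\le2\sum_{l<n}\alpha_l(\|x_0-y_l\|-\tau)_+.$$

Proof: The function $g(v)=(\|v\|-\tau)_+$ is convex, so for every $z\in X$,

$$g(z-x_{l+1})\le(1-\alpha_l)g(z-x_l)+\alpha_lg(z-y_l).$$

Summing over $l<m$ gives

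$$g(z-x_m)+\sum_{l<m}\alpha_lg(z-x_l)\le g(z-x_0)+\sum_{l<m}\alpha_lg(z-y_l). \tag{4}$$

Set $\Phi(z)=\sum_{l<n}\alpha_lg(z-y_l)$ and $g_j=g(x_j-x_0)$. Nonexpansiveness, followed by (4) with $m=n$ and $z=x_j$, yields

$$\Phi(y_j)\le\sum_{l<n}\alpha_lg(x_j-x_l)\le\Phi(x_j)+g_j.$$

Since $\Phi$ is convex, $\Phi(x_{j+1})\le\Phi(x_j)+\alpha_jg_j$. Therefore

$$\Phi(y_k)\le\Phi(x_0)+\sum_{j<k}\alpha_jg_j+g_k\le2\Phi(x_0),$$

where the last step is (4) with $m=k$ and $z=x_0$. □

Whenever $\rho(X)<1$, we write

$$C=\frac{48}{1-\rho(X)}.$$

**Lemma 5.** *Suppose $\rho(X)<1$. Let $x_0\in X$, let $\gamma\ge0$, and let $s=\sum\mu_ly_l$ be a finite convex combination with positive weights. Assume that for all $k$ and all $\tau\ge0$,*

$$\sum_l\mu_l(\|y_k-y_l\|-\gamma-\tau)_+\le2\sum_l\mu_l(\|x_0-y_l\|-\tau)_+. \tag{5}$$

*Then $\max_l\|y_l-x_0\|\le C(\|s-x_0\|+\gamma)$.*

Proof: Let $R=\max_l\|y_l-x_0\|$. Taking $\tau=R$ in (5) shows that $\{y_l\}$ has diameter at most $D=R+\gamma$.

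Fix $\beta>\|s-x_0\|+\gamma$. It suffices to prove $R\le C\beta$, so we may assume $R\ge2\beta$. Apply (5) with $\tau=R-2\beta$ and an index $k$ for which $\|y_k-x_0\|=R$. The left side is at least

$$\|y_k-s\|-\gamma-\tau\ge2\beta-\|s-x_0\|-\gamma\ge\beta.$$

Each positive part on the right is at most $2\beta$. It vanishes unless $\|y_l-x_0\|>R-2\beta$, in which case $\|y_l-s\|\ge D-3\beta$. Consequently the set $A=\{l:\|y_l-s\|\ge D-3\beta\}$ satisfies $\beta\le4\beta\mu(A)$, that is, $\mu(A)\ge1/4$.

Lemma 1 with $\varepsilon=3\beta$ now gives $(1-\rho(X))D\le48\beta$. □

We can now state the basic inequality. For linear averaging operators, estimates of this form are known as strong converse inequalities [9].

**Theorem 1.** *Suppose $\rho(X)<1$. Let $K\subset X$, let $T\colon K\to X$ be nonexpansive, and suppose that the iteration (1) is defined in $K$. Then, for every $n\ge1$,*

$$\max_{k\le n}\|x_k-x_0\|\le C\|s_n-x_0\|. \tag{6}$$

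*If $\sigma_n\ge2C$, the left side is also at most $2C\|\bar x_n-x_0\|$.*

Proof: Lemmas 4 and 5, with $\mu_l=\alpha_l/\sigma_n$ and $\gamma=0$, give $\|Tx_l-x_0\|\le C\|s_n-x_0\|$ for $l<n$. Each $x_k$ with $k\le n$ is a convex combination of $x_0,Tx_0,\dots,Tx_{n-1}$, which proves (6).

If $R$ denotes the left side of (6), then (2) gives $R\le C\|\bar x_n-x_0\|+CR/\sigma_n$. The last assertion follows. □

Since the left side of (6) is nondecreasing in $n$, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\{x_n\}$ is unbounded, then $\|s_n\|\to\infty$. If in addition $\sum\alpha_n=\infty$, then $\|\bar x_n\|\to\infty$.*

Lemma 5 applies to other processes as well. Part (1) below concerns the means studied in Hilbert space by P.-L. Lions [17].

**Corollary 2.** *Let $X$ be a Banach space with $\rho(X)<1$. In each of the following cases, either the trajectory is bounded or its means tend to infinity in norm.*

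1. *$A$ is an accretive operator, $\lambda_k>0$, and $x_{k-1}-x_k\in\lambda_kAx_k$ for $k\ge1$. The means are $\sum_{k=1}^n\lambda_kx_k\big/\sum_{k=1}^n\lambda_k$.*
2. *$\{T_t\}$ is a strongly continuous nonexpansive semigroup on a subset of $X$. The means are $t^{-1}\int_0^tT_ux\,du$.*
3. *$T$ is a self-mapping of a subset of $X$, and $T^k$ is $L_k$-Lipschitz with $L_k\to1$. The means are $S_nx$.*

Proof: (1) We use the identity underlying Y. Kobayashi's estimate [15]. Accretivity with parameter $\lambda_i\lambda_j/(\lambda_i+\lambda_j)$ gives

$$\|x_i-x_j\|\le\Big\|\frac{\lambda_j(x_{i-1}-x_j)+\lambda_i(x_i-x_{j-1})}{\lambda_i+\lambda_j}\Big\|.$$

For $g_{ij}=(\|x_i-x_j\|-\tau)_+$ it follows that

$$\lambda_j(g_{ij}-g_{i-1,j})\le\lambda_i(g_{i,j-1}-g_{ij}).$$

Sum over $1\le j\le n$ and $1\le i\le k$, where $k\le n$, to obtain $\sum_{j=1}^n\lambda_jg_{kj}\le2\sum_{j=1}^n\lambda_jg_{0j}$. This is (5) with $\gamma=0$.

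(2) Apply (6) to $T_{t/n}$ with all steps equal to $1$, and let $n\to\infty$.

(3) Let $y_l=T^lx$, $R=\max_{l\le n}\|y_l-x\|$, and $v=\sup_l\|y_{l+1}-y_l\|<\infty$. Choose $k_0$ so that $L_k\le1+1/(2C)$ for $k\ge k_0$. Treating $k\ge k_0$ and $k<k_0$ separately, we find

$$\|y_l-y_k\|\le\|y_{l-k}-x\|+\gamma\quad(1\le k<l\le n),\qquad\gamma=\frac R{2C}+2k_0v.$$

Thus (5) holds for $y_1,\dots,y_n$ with equal weights. Lemma 5 gives $R\le2C(\|S_nx-x\|+2k_0v)$. □

## 4. Main results

Theorem 2 is the counterpart for means of [12, Theorem 2]. That result holds in every normed space, but it requires $\sup\alpha_n<1$. Moreover, escape of the iterates does not by itself force escape of their means, as Example 2 will show. Theorem 3 gives the converse of Theorem 1.

We first prove a lemma for building counterexamples. Its idea, a product of ever slower periodic motions, is taken from Edelstein [10]. Here each motion has its barycenter close to its own initial point.

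**Lemma 6** (Gluing). *For $i\ge1$ let $U_i$ be a nonexpansive self-mapping of a subset $K_i\ni0$ of a normed space $Y_i$. Suppose that, for some $p_i\ge3$,*

$$U_i^{p_i}0=0,\qquad\|U_i^k0\|=1\quad(0<k<p_i),\qquad\Big\|\frac1{p_i}\sum_{k=1}^{p_i}U_i^k0\Big\|\le2^{-i}.$$

*Put $M_1=1$ and $M_{i+1}=p_iM_i$, and let $Z$ be the $\ell_2$-sum of the spaces $\ell_2^{M_i}(Y_i)$. Then there is a nonexpansive self-mapping $T$ of a subset $K\ni0$ of $Z$ such that $\{T^n0\}$ is unbounded and $\{S_n0\}$ converges in norm. If $K_i=Y_i$ for all $i$, then $K=Z$.*

Proof: Set $c_i=(iM_i)^{-1/2}$, and define on $(c_iK_i)^{M_i}$ the nonexpansive mapping

$$V_i(z_1,\dots,z_{M_i})=\big(c_iU_i(z_{M_i}/c_i),\,z_1,\dots,z_{M_i-1}\big).$$

Let $K$ consist of the points of $Z$ whose blocks lie in these domains, and let $T$ act by $V_i$ on block $i$. Since $\sum\|V_i0\|^2=\sum c_i^2<\infty$, this defines a nonexpansive self-mapping of $K$.

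If $k=qM_i+l$ with $0\le l<M_i$, then the first $l$ entries of $V_i^k0$ equal $c_iU_i^{q+1}0$, and the others equal $c_iU_i^q0$. Thus $V_i^k0$ has period $M_{i+1}$ in $k$, its mean $b_i$ over a period has norm at most $2^{-i}$, and

$$\|V_i^k0\|^2\le i^{-1}\min(1,k/M_i). \tag{7}$$

Take $k=M_1+\dots+M_j$. For each $i\le j$ the residue of $k$ modulo $M_{i+1}$ lies in $[M_i,2M_i)$. Hence every entry of $V_i^k0$ has norm $c_i$, and $\|T^k0\|^2\ge\sum_{i\le j}1/i$. The orbit is unbounded.

Now let $M_j\le n<M_{j+1}$, and let $m_i$ be block $i$ of $S_n0$. Discarding complete periods when $i<j$, and using (7), we get

$$\|m_i-b_i\|\le2i^{-1/2}\,3^{-(j-i-1)}\quad(i<j),\qquad\|m_i\|^2\le j^{-1}3^{-(i-j-1)}\quad(i\ge j).$$

With $b=(b_i)\in Z$, it follows that

$$\|S_n0-b\|^2\le4\sum_{i<j}i^{-1}9^{-(j-i-1)}+2\sum_{i\ge j}\big(j^{-1}3^{-(i-j-1)}+4^{-i}\big).$$

The right side tends to $0$ as $j\to\infty$. □

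**Theorem 2** (Dichotomy). *Let $K$ be a closed convex subset of a Banach space with uniform normal structure, let $T\colon K\to K$ be nonexpansive, and let $\{x_n\}$ be given by (1) with $\alpha_n\in(0,1]$ and $\sum\alpha_n=\infty$.*

1. *If $T$ has no fixed point, then $\|\bar x_n\|\to\infty$ and $\|s_n\|\to\infty$.*
2. *If $\{\bar x_n\}$ or $\{s_n\}$ has a bounded subsequence, then $\{x_n\}$ is bounded and $T$ has a fixed point.*

Proof: It suffices to prove (2). By Corollary 1, $\{x_n\}$ is bounded. The rest is the usual asymptotic center argument. The function

$$h(z)=\limsup_{n\to\infty}\frac1{\sigma_n}\sum_{l<n}\alpha_l\|z-x_l\|$$

is finite, convex and continuous, and its sublevel sets are bounded. For $z\in K$, inequality (4) with $\tau=0$, applied at $Tz$, gives

$$\sum_{l<n}\alpha_l\|Tz-x_l\|\le\|Tz-x_0\|+\sum_{l<n}\alpha_l\|z-x_l\|.$$

Since $\sigma_n\to\infty$, we have $h(Tz)\le h(z)$. Therefore $\{z\in K:h(z)\le h(x_0)\}$ is nonempty, bounded, closed, convex and invariant. The space is reflexive and has normal structure, so W. A. Kirk's theorem [14] provides a fixed point in this set. □

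Combining Theorem 2 with the theorem of Bruck [6] and Reich [27] recalled in Section 1, we obtain both halves of Baillon's theorem in their setting.

**Corollary 3.** *Let $X$ be a uniformly convex Banach space with Fréchet differentiable norm, for instance $L_p$ with $1<p<\infty$. Let $T$ be a nonexpansive self-mapping of a closed convex set $K\subset X$, and let $x\in K$. Then either $S_nx$ converges weakly to a fixed point of $T$, or $T$ has no fixed point and $\|S_nx\|\to\infty$.*

**Theorem 3** (Characterization). *For a normed space $X$ the following are equivalent. The domains are not assumed to be convex.*

1. *$\rho(X)<1$.*
2. *There is a constant $C'$ such that $\max_{k\le n}\|T^kx-x\|\le C'\|S_nx-x\|$ for every nonexpansive self-mapping $T$ of a subset of $X$, every $x$ in that subset, and every $n\ge1$.*
3. *For nonexpansive self-mappings of subsets of $\ell_2(X)$, the Cesàro means of every unbounded orbit tend to infinity.*
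4. *For nonexpansive self-mappings of subsets of $\ell_2(X)$, every orbit with norm convergent Cesàro means is bounded.*

*For reflexive $X$, each of these is equivalent to uniform normal structure.*

Proof: Condition (1) implies (2) by Theorem 1, and it implies (3) by Lemma 3 and Corollary 1. Clearly (3) implies (4).

Suppose that $\rho(X)=1$. We show that conditions (2) and (4) fail. Given a small $\eta>0$, take $N\ge2$ and $e_i,f_i$ from Lemma 2, with $\varepsilon$ so small that $10N^2\varepsilon\le\eta$.

Put

$$z_0=-8N\varepsilon\sum_{i=1}^Ne_i,\qquad z_k=(1-2k\varepsilon)e_k\quad(1\le k\le N).$$

For $1\le i<j\le N$ we have $z_i-z_j=(1-2j\varepsilon)(e_i-e_j)+2(j-i)\varepsilon e_i$. The triangle inequality and evaluation of $f_i$ give

$$1-2(i+1)\varepsilon\le\|z_i-z_j\|\le1-2i\varepsilon.$$

Also, for $j\ge1$,

$$\|z_j-z_0\|\ge f_j(z_j-z_0)\ge1-(2N+1)\varepsilon+8N\varepsilon(1-N\varepsilon)\ge1.$$

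Hence the mapping defined by $Tz_k=z_{k+1}$ for $k<N$ and $Tz_N=z_N$ is nonexpansive on $\{z_0,\dots,z_N\}$. However,

$$\|Tz_0-z_0\|\ge1,\qquad\|S_Nz_0-z_0\|\le\eta+2N\varepsilon+8N^2\varepsilon\le2\eta.$$

Since $\eta$ is arbitrary, condition (2) fails.

To treat condition (4), we symmetrize. In $\ell_2^{N!}(X)$ let

$$v_i=(N!)^{-1/2}(e_{\pi(i)})_\pi,\qquad\bar v=\frac1N\sum_{i=1}^Nv_i,$$

where $\pi$ runs through the permutations of $\{1,\dots,N\}$. The numbers $d=\|v_i-v_j\|$, for $i\neq j$, and $a=\|v_i-\bar v\|$ do not depend on the indices. They satisfy $1-\varepsilon-\eta\le a\le d\le1$. Fix a unit vector $u\in X$ and define in $\ell_2^{N!+1}(X)$

$$w_0=0,\qquad w_i=\frac1d\Big(v_i-\bar v,\ \sqrt{d^2-a^2}\,u\Big)\quad(1\le i\le N).$$

All mutual distances of these points equal $1$, so their cyclic permutation is an isometry. Their barycenter has norm at most $\sqrt{d^2-a^2}/d$, which tends to $0$ with $\eta$. We may therefore apply Lemma 6 to a sequence of such permutations. The resulting space $Z$ is isometric to $\ell_2(X)$, so condition (4) fails. □

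## 5. Remarks

The two examples below concern mappings of a whole Banach space. According to the recent preprint [21], reflexivity alone guarantees fixed points of nonexpansive self-mappings of bounded closed convex sets. Example 1 shows that Theorem 2 has no corresponding extension.

**Example 1.** Necessity of some uniformity in Theorem 2. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, $N\ge2$, and let $|\cdot|$ be the Euclidean norm. Define

$$\|x\|=\max\Big(\frac{|x|}{\sqrt5},\ \max_{1\le k\le N}|x(k)-x(0)|\Big).$$

Then $|x|/\sqrt5\le\|x\|\le\sqrt2\,|x|$. The vectors $u_0=e_0$ and $u_k=e_0+2e_k$, $1\le k\le N$, have norm $1$ and mutual distances $2$. Thus the open unit balls around them are disjoint. With indices taken modulo $N+1$, put

$$Ux=\sum_{k=0}^N(1-\|x-u_k\|)_+\,u_{k+1}.$$

If $x$ and $y$ lie in different balls, centered at $u_k$ and $u_l$, then

$$\|Ux-Uy\|\le2-\|x-u_k\|-\|y-u_l\|\le\|x-y\|.$$

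In all other cases at most one summand is involved, and it is nonexpansive. So $U$ is nonexpansive. Since $U(tu_k)=tu_{k+1}$ for $0\le t\le1$, all its orbits are eventually periodic.

The conjugate mapping $y\mapsto\frac12(U(2y+u_0)-u_0)$ has the periodic orbit $0,e_1,\dots,e_N$. Here $\|e_k\|=1$, and the barycenter has norm at most $\sqrt{2N}/(N+1)$. Apply Lemma 6 with $N=N_i$ sufficiently large. We obtain a nonexpansive $T\colon Z\to Z$ with an unbounded orbit, hence with no fixed point, such that $S_n0$ converges.

Every orbit of each $V_i$ is eventually periodic. Therefore $S_nz$ converges whenever $z$ has finitely many nonzero blocks. Such points are dense and each $S_n$ is nonexpansive, so *$S_nz$ converges in norm for every $z\in Z$.*

The space $Z$ is $\sqrt{10}$-isomorphic to $\ell_2$. As an $\ell_2$-sum of finite-dimensional spaces, it satisfies

$$\limsup\|z_n-z\|^2=\limsup\|z_n\|^2+\|z\|^2$$

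whenever $z_n\to0$ weakly. It thus has Opial's property and, being reflexive, normal structure [11].

**Example 2.** Necessity of a geometric assumption when $\alpha_n\equiv1/2$. We construct a nonexpansive self-mapping of $c_0$ whose Mann iterates tend to infinity, while a subsequence of their means converges to the initial point. The building block is a slow version of the classical mapping $x\mapsto(1-\|x\|,x_1,x_2,\dots)$. For that mapping, as for D. E. Alspach's [1], the means of a bounded orbit can converge to its initial point.

Let $a>0$, let $L\ge1$ be an integer, and put $\varepsilon=a/L$. In $c_0$, indexed by $l\ge L$, define $w_k(l)=(a-\varepsilon|k-l|)_+$ for $k\ge0$. Then $w_0=0$ and

$$\|w_k-w_j\|=\min(a,\varepsilon|k-j|);$$

for $j<k$ this value is attained at $l=\max(k,L)$. The nonexpansive mapping

$$Vw=\big((a-\|w-w_{L-1}\|)_+,\,w(L),\,w(L+1),\dots\big)$$

preserves the ball of radius $a$ about $0$ and satisfies $Vw_k=w_{k+1}$.

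Let $v_0=0$ and $v_{k+1}=(v_k+Vv_k)/2$. We use a Chernoff-type estimate (compare [8], [20]). We have $\|v_{k+1}\|\le\|v_k\|+\varepsilon/2$ and

$$\|v_{k+1}-w_j\|\le\tfrac12\|v_k-w_j\|+\tfrac12\|v_k-w_{j-1}\|\qquad(j\ge1).$$

Induction gives $\|v_k-w_j\|\le\varepsilon\,\mathbb E|\xi_k-j|$, where $\xi_k$ is binomial with parameters $k$ and $1/2$. Hence $\|v_k-w_{\lfloor k/2\rfloor}\|\le\varepsilon\sqrt n$ for $k\le n$. Since $\sum_jw_j(l)\le aL$ for each $l$,

$$\Big\|\frac1n\sum_{k<n}v_k\Big\|\le\frac{2aL}n+\varepsilon\sqrt n,\qquad\|v_k\|\ge a-\varepsilon\sqrt n\quad(2L\le k\le n). \tag{8}$$

Now take $a_i=4^i$, $\varepsilon_i=a_i/L_i$ and $n_i=a_i^2L_i$ for $i\geq1$, with $n_0=1$. Choose $L_i$ successively so large that

$$n_i>n_{i-1},\qquad\varepsilon_i\sqrt{n_i}\le1/a_i,\qquad\varepsilon_in_{i-1}\le1/a_i.$$

Let $V_i$ be the corresponding mappings. The $c_0$-sum of their spaces is isometric to $c_0$. For $x=(x^i)$ in this sum, define $(Tx)^i$ by truncating each coordinate of $V_ix^i$ to $[-h_i(x),h_i(x)]$, where

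$$h_i(x)=\Big(2a_i-\sup_{j>i}\|x^j\|\Big)_+.$$

Since $\|(Tx)^i\|\le\|x^i\|+\varepsilon_i$, this is a self-mapping. It is nonexpansive because $(t,h)\mapsto\max(-h,\min(t,h))$ is nonexpansive for the maximum norm.

Start (1) at $0$ with $\alpha_n\equiv1/2$. Then $\|x_k^j\|\le\min(a_j,k\varepsilon_j)$. For $k\le n_i$, each block $j>i$ has norm at most $1/a_j$. Block $i$ is therefore not truncated up to that time, and it satisfies (8).

In particular, $\|x_k^i\|\ge a_i-1\ge2a_j$ for $j<i$ and $2L_i\le k\le n_i$. During this period each block $j<i$ is halved at every step, so its mean over $k<n_i$ has norm at most $a_j(2L_i+2)/n_i\le1/a_i$. Altogether,

$$\|\bar x_{n_i}\|\le3/a_i\to0,\qquad\|x_{n_i}\|\ge a_i-1.$$

The sequence $\{x_n\}$ is unbounded, and [12, Theorem 2] gives $\|x_n\|\to\infty$.

Finally, the accumulation point theorem [12, Theorem 3] has no analogue for norm convergence of means, even in Hilbert space. H. H. Bauschke and T. T. Tung [5] construct Cesàro means that have a fixed point as a norm accumulation point but do not converge to it in norm.
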